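\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{procedure}{Procedure}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf A Short Proof of Familywise Error Rate Control for the Discrete Bonferroni and Holm Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When test statistics are counts, the null distributions of the $p$-values are often known and can be used to sharpen a multiplicity adjustment. Zhu and Guo proved that the resulting modified Bonferroni and Holm procedures strongly control the familywise error rate (FWER) under arbitrary dependence. Their step-down critical values are random, recursively defined and not monotone, and their proof bounds these values by an auxiliary constant through an induction. In this paper, we prove the same theorem by examining a single step: the first whose critical value reaches the smallest true null $p$-value. The proof covers both procedures and needs no auxiliary critical value, no induction, and no closure or sequential rejection principle. The equivalent form of the procedures in terms of adjusted $p$-values, and their dominance over the Tarone-type procedures, follow in a few more lines.
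\end{abstract}

\section{Introduction}

A clinical safety study typically compares two treatment groups on many types of adverse event, with one exact test for each type. The familywise error rate (FWER) of such an analysis is the probability that some true null hypothesis is rejected. The Bonferroni procedure and the Holm procedure \cite{holm} control it, but they allow for null $p$-values that are uniformly distributed, whereas an exact test on sparse counts may be unable to produce a small $p$-value at all.

Several procedures recover part of this loss. Tarone \cite{tarone} used the smallest attainable $p$-values to reduce the Bonferroni divisor, and Hommel and Krummenauer \cite{hk} refined his method and gave a step-down version. Westfall and Wolfinger \cite{ww} used the whole null distributions; see also Westfall and Troendle \cite{wt}. D\"ohler \cite{dohler} described single-step and step-down adjusted $p$-values based on sums of null distribution functions. He and Heyse \cite{hh} and Zhu and Guo \cite{zg} formulated such procedures through critical values, each a maximum over attainable $p$-values. This maximum need not exist. Zhu and Guo supplied a recursive fallback value for that case, and proved that the completed procedures strongly control the FWER under arbitrary dependence \cite[Theorems 3.1 and 3.2]{zg}.

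The single-step part of their result is immediate from the Bonferroni inequality. The step-down part has two obstacles: the hypotheses remaining at a given step form a random set, and the critical value may have been inherited from an earlier step. In \cite{zg}, the first is handled by Holm's device of locating the first true null hypothesis in the ordering, and the second by an induction. We show that one choice of index removes both. At the first step whose critical value reaches the smallest true null $p$-value, no true null hypothesis has yet been removed, and the critical value cannot have been inherited. The Bonferroni inequality then applies directly.

Section 2 gives the notation, the assumption and the procedures. Section 3 states the results and compares the argument with earlier ones. Section 4 concludes, and the proofs are in the appendix.

\section{Preliminary}

Let $H_1,\dots,H_m$ be null hypotheses, let $I_0$ be the index set of the true ones, and fix $\alpha\in(0,1)$. The $p$-value $P_j$ for $H_j$ takes its values in a known set $\mathbb P_j\subseteq[0,1]$. Order the $p$-values as $P_{(1)}\le\dots\le P_{(m)}$, breaking ties by any rule. We write $H_{(i)}$ for the hypothesis of rank $i$, and similarly for the other objects attached to it. If $V$ is the number of true null hypotheses that a procedure rejects, then strong control of the FWER means that $\Pr(V\ge1)\le\alpha$ whatever $I_0$ is.

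\begin{assumption}\label{ass}
For each $j$, a non-decreasing function $F_j$ on $[0,1]$ is given with $0\le F_j(u)\le u$. If $H_j$ is true, then $\Pr(P_j\le u)\le F_j(u)$ for all $u\in[0,1]$.
\end{assumption}

In \cite{zg}, $F_j$ is the exact null distribution function of $P_j$, and it is assumed to equal $u$ at attainable values $u$ and to be smaller than $u$ elsewhere. This implies Assumption \ref{ass}. The formulation with upper bounds is standard for heterogeneous tests; see, for example, P\'erier et al.\ \cite{perier}. We assume nothing about the joint distribution of the $p$-values, and the sets $\mathbb P_j$ may be infinite.

For $i=1,\dots,m$, put
\[
S_i(u)=\sum_{j=i}^m F_{(j)}(u),\qquad
A_i=\Big\{p\in\bigcup_{j=i}^m\mathbb P_{(j)}:\ S_i(p)\le\alpha\Big\}.
\]
The critical values of \cite{zg} are given by $\alpha_0=0$ and
\begin{equation}\label{crit}
\alpha_i=
\begin{cases}
\max A_i, & \text{if $A_i$ has a largest element},\\[4pt]
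\max\Big\{\alpha_{i-1},\ \dfrac{\alpha}{m-i+1}\Big\}, & \text{otherwise}.
\end{cases}
\end{equation}
The following are Procedures 3.1 and 3.2 of \cite{zg}. The single-step threshold $\alpha_1$ is denoted there by $s^*$.

\begin{procedure}[Modified Bonferroni]\label{mb}
Reject $H_j$ if and only if $P_j\le\alpha_1$.
\end{procedure}

\begin{procedure}[Modified Holm]\label{mh}
Reject $H_{(r)}$ if and only if $P_{(l)}\le\alpha_l$ for every $l=1,\dots,r$.
\end{procedure}

\section{Results on the Stepwise Procedures}

\subsection{Control of the FWER}

The main result is the theorem of Zhu and Guo, for the procedures exactly as they defined them.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, each of Procedures \ref{mb} and \ref{mh} satisfies $\Pr(V\ge1)\le\alpha$, for every $I_0$ and every joint distribution of the $p$-values.
\end{theorem}

The whole proof is in Section \ref{pfmain}. It uses no other result of this paper.

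\begin{remark}\rm
The closest earlier argument is the proof of Theorem 3.2 in \cite{zg}, which is the only one we know that treats the critical values \eqref{crit} in full. It takes the rank $k$ of the first true null hypothesis and defines a further critical value $\alpha_{I_0}$ from the true null hypotheses alone, with a fallback of its own. It then shows by induction that
\[
\alpha_i\le\max\{\alpha_{I_0},\ \alpha/|I_0|\},\qquad i=1,\dots,k,
\]
treating both branches of \eqref{crit} in the base case and again in the inductive step. Finally it bounds the error probability at each of the two constants. Our proof uses none of $k$, $\alpha_{I_0}$ and $|I_0|$, and it examines the definition of only one critical value.

Passing to the smallest true null $p$-value and applying the Bonferroni inequality is Holm's idea \cite{holm}, and our last step is the usual argument for the validity of a $p$-value. First-passage indices also occur elsewhere in step-down proofs, for instance in Lehmann and Romano \cite{lr}. What we add is the particular index, which deals with the ordering and the recursion at once.
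\end{remark}

\begin{remark}\rm
Another route goes through a general principle, such as the step-down theorem of Romano and Wolf \cite{rw} or the sequential rejection principle of Goeman and Solari \cite{gs}. Stated for critical values, these require that a threshold for the $p$-values never decreases when hypotheses are removed. The values \eqref{crit} lack this property. For example, take $\alpha=0.05$, $\mathbb P_1=\{0.03,1\}$ and $\mathbb P_2=\{0.01,1\}$, with null distributions as in \cite{zg}. The outcome $(P_1,P_2)=(0.03,1)$ gives $\alpha_1=0.03$ and $\alpha_2=0.01$.

The general principles, like closed testing and Holm's own argument, do apply to the rule that keeps rejecting while $S_i(P_{(i)})\le\alpha$, which is the form in \cite{dohler}. To obtain Theorem \ref{main} in this way, one must validate the test based on the smallest $p$-value, run the step-down argument, and then show that the recursion \eqref{crit} produces no additional rejections. Our proof keeps the first of these tasks and replaces the other two by the single chain of inequalities \eqref{chain}. As for \cite{hh}, we rely on the account in \cite[Remark 3.1]{zg}, according to which the critical values there are left undefined when the maximum does not exist.
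\end{remark}

\subsection{Adjusted $p$-values and power}

The same device identifies the rejections exactly. For this subsection only, we need one more condition. It always holds for exact null distributions with finitely many attainable values, such as those of the Fisher and binomial exact tests. Write $p_j^*=\inf\mathbb P_j$.

\begin{assumption}\label{fin}
Each $A_i$ is empty or has a largest element, and $F_j(u)=0$ for $u<p_j^*$.
\end{assumption}

\begin{proposition}\label{equiv}
Under Assumptions \ref{ass} and \ref{fin}, for every $r$, we have $P_{(r)}\le\alpha_r$ if and only if $S_r(P_{(r)})\le\alpha$.
\end{proposition}

Thus Procedure \ref{mh} rejects $H_{(r)}$ exactly when $\max_{l\le r}S_l(P_{(l)})\le\alpha$. Truncated at $1$, this maximum is the adjusted $p$-value given in \cite{dohler} and \cite{zg}. In particular, under these assumptions a fallback value never causes a rejection.

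To describe the Tarone-type procedures, define for an index set $I$ and $0<\gamma\le\alpha$
\[
K_I(\gamma)=\min\big\{k\in\{1,2,\dots\}:\ \#\{j\in I: p_j^*\le\gamma/k\}\le k\big\}.
\]
A \emph{round} on $I$ rejects those $H_j$, $j\in I$, for which $P_j\le\gamma/K_I(\gamma)$ for some $\gamma\in(0,\alpha]$. The modified Tarone procedure \cite{hk} is one round on $\{1,\dots,m\}$, and the Tarone procedure \cite{tarone} is the same round restricted to $\gamma=\alpha$. The Tarone--Holm procedure \cite{hk} repeats rounds on the hypotheses not yet rejected until a round rejects nothing. The next statement recovers the comparisons in Propositions 3.1 and 3.2 of \cite{zg}.

\begin{proposition}\label{power}
Under Assumptions \ref{ass} and \ref{fin}, Procedure \ref{mb} makes every rejection that the Tarone or modified Tarone procedure makes, and Procedure \ref{mh} makes every rejection that the Tarone--Holm procedure makes.
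\end{proposition}

\section{Conclusions}

We have proved strong FWER control of the modified Bonferroni and Holm procedures under arbitrary dependence by looking at one step of the procedure. The theorem and the procedures are due to the authors cited above; the contribution here is the shorter argument. Ties, infinite sets of attainable values and conservative bounds on the null distributions are all covered by the same proof. The argument relies on every step before a rejection having been passed, so it does not extend to the modified Hochberg procedure of \cite{zg}, which we have not considered.

\section{Appendix}

\subsection{Proof of Theorem \ref{main}.}\label{pfmain}

\begin{proof}
We may assume that a false rejection is possible. Let $Q=\min_{j\in I_0}P_j$. Fix any outcome with $V\ge1$, and let $q$ be the value of $Q$ there. Ranks, critical values and the functions $S_i$ below are those of this fixed outcome.

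For Procedure \ref{mh}, some true $H_{(r)}$ is rejected, so $q\le P_{(r)}\le\alpha_r$. Let $i\ge1$ be the first index with $q\le\alpha_i$. Since $i\le r$,
\begin{equation}\label{chain}
P_{(l)}\le\alpha_l<q\le\alpha_i\qquad\text{for all }1\le l<i.
\end{equation}
For Procedure \ref{mb} we have $q\le\alpha_1$, and we take $i=1$.

Because $P_{(l)}<q$ in \eqref{chain}, every true null hypothesis has rank at least $i$. Because $\alpha_l<\alpha_i$ in \eqref{chain} and $\alpha_0=0$, definition \eqref{crit} shows that $\alpha_i$ is either $\max A_i$ or $\alpha/(m-i+1)$. At both of these points $S_i$ is at most $\alpha$: at the first by the definition of $A_i$, and at the second since $F_j(u)\le u$. The Bonferroni inequality now gives, for the number $q$,
\[
\Pr(Q\le q)\le\sum_{j\in I_0}F_j(q)\le S_i(\alpha_i)\le\alpha.
\]

This holds for every value $q$ that $Q$ takes on $\{V\ge1\}$. Taking the largest such value gives $\Pr(V\ge1)\le\Pr(Q\le q)\le\alpha$. If there is no largest, take such values $q_n$ increasing to their supremum; then $\Pr(V\ge1)\le\lim_n\Pr(Q\le q_n)\le\alpha$.
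\end{proof}

\subsection{Proof of Proposition \ref{equiv}.}

\begin{proof}
If $S_r(P_{(r)})\le\alpha$, then $P_{(r)}\in A_r$, and so $P_{(r)}\le\max A_r=\alpha_r$. Conversely, suppose that $P_{(r)}\le\alpha_r$, and let $i\in\{1,\dots,r\}$ be the first index with $P_{(r)}\le\alpha_i$. As above, $\alpha_i$ is $\max A_i$ or $\alpha/(m-i+1)$. Hence $S_r(P_{(r)})\le S_i(\alpha_i)\le\alpha$.
\end{proof}

\subsection{Proof of Proposition \ref{power}.}

\begin{proof}
We start from the counting bound used in \cite{zg}. If $u\le\gamma/K_I(\gamma)$ with $\gamma\le\alpha$, then at most $K_I(\gamma)$ of the numbers $F_j(u)$, $j\in I$, are nonzero, and each is at most $\gamma/K_I(\gamma)$. Thus
\begin{equation}\label{tar}
\sum_{j\in I}F_j(u)\le\alpha.
\end{equation}
If the Tarone or modified Tarone procedure rejects $H_j$, then \eqref{tar} gives $P_j\in A_1$, so $P_j\le\alpha_1$.

Now suppose that the Tarone--Holm procedure rejects $H_{(r)}$, and let $l\le r$. Consider its first round that rejects a hypothesis of rank at least $l$. The set $I$ of that round contains all hypotheses of ranks $l,\dots,m$, and the rejected $p$-value $u$ is at least $P_{(l)}$. So \eqref{tar} gives $S_l(P_{(l)})\le\alpha$, and $P_{(l)}\le\alpha_l$ by Proposition \ref{equiv}. As this holds for all $l\le r$, Procedure \ref{mh} rejects $H_{(r)}$.
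\end{proof}

\begin{thebibliography}{99}

\bibitem{dohler}
D\"ohler, S. (2010). Validation of credit default probabilities using multiple-testing procedures. \emph{Journal of Risk Model Validation}, \textbf{4}. doi:10.21314/JRMV.2010.062; arXiv:1006.4968.

\bibitem{gs}
Goeman, J. J. and Solari, A. (2010). The sequential rejection principle of familywise error control. \emph{Annals of Statistics}, \textbf{38}, 3782--3810.

\bibitem{hh}
He, L. and Heyse, J. F. (2019). Improved power of familywise error rate procedures for discrete data under dependency. \emph{Biometrical Journal}, \textbf{61}, 101--114.

\bibitem{holm}
Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics}, \textbf{6}, 65--70.

\bibitem{hk}
Hommel, G. and Krummenauer, F. (1998). Improvements and modifications of Tarone's multiple test procedure for discrete data. \emph{Biometrics}, \textbf{54}, 673--681.

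\bibitem{lr}
Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. \emph{Annals of Statistics}, \textbf{33}, 1138--1154.

\bibitem{perier}
P\'erier, R., Blanchard, G., D\"ohler, S., Durand, G., and Roquain, E. (2026). Confidence envelopes for the false discoveries with heterogeneous data. arXiv:2604.11812.

\bibitem{rw}
Romano, J. P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. \emph{Journal of the American Statistical Association}, \textbf{100}, 94--108.

\bibitem{tarone}
Tarone, R. E. (1990). A modified Bonferroni method for discrete data. \emph{Biometrics}, \textbf{46}, 515--522.

\bibitem{wt}
Westfall, P. H. and Troendle, J. F. (2008). Multiple testing with minimal assumptions. \emph{Biometrical Journal}, \textbf{50}, 745--755.

\bibitem{ww}
Westfall, P. H. and Wolfinger, R. D. (1997). Multiple tests with discrete distributions. \emph{The American Statistician}, \textbf{51}, 3--8.

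\bibitem{zg}
Zhu, Y. and Guo, W. (2020). Family-wise error rate controlling procedures for discrete data. \emph{Statistics in Biopharmaceutical Research}, \textbf{12}. doi:10.1080/19466315.2019.1654912. Numbering follows arXiv:1711.08147.

\end{thebibliography}

\end{document}
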